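# Distributed Time- and Event-Triggered Observers with Local Gain Matrices: Non-Pathological Sampling on Arbitrary Digraphs for Leaders of Order at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampled-data distributed observer for an autonomous linear leader is studied. Each follower applies its own constant real gain matrices to the summed disagreement with its neighbors and to its local output error. With a common scalar gain, the feasible sampling periods are known to be limited by conditions that couple the spectra of the leader and the graph. It is shown that all such conditions disappear when the leader has order at least two. On any fixed digraph, stabilizing gains exist if and only if the zero-order hold matrix is invertible and every strongly connected group of followers that receives no outside information can detect the sampled leader. In particular, if the leader is the root of a spanning tree, the only pathological sampling periods are the multiples of the periods of its undamped oscillations, and at every other sampling period the error matrix can be made nilpotent. No state is added and no edge is reweighted. The result fails for scalar leaders. The gains depend on the whole network, and their existence is proved by a degree argument. Convergence under event-triggered communication is also established, and examples are given.

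## I. Introduction

Many cooperative control schemes require each follower to reconstruct the state of a leader

$$\dot v(t)=Sv(t),\qquad S\in\mathbb R^{n\times n},\tag{1}$$

that only part of the network can measure. The distributed observer of [2] does this by correcting a local copy of (1) with the sum of the differences between neighboring estimates. In a digital implementation this sum is sampled and held, and one has to know which sampling periods still allow convergence. For a single observer, the pathological periods form a discrete set [3, Section 3.2].

For networks, Wang, Shu and Chen [1, Theorem 1] settled the question when the leader is the root of a spanning tree and all followers use one scalar gain. Such a gain exists exactly when four conditions hold: a phase condition, a magnitude condition, a non-zero spectral mapping condition, and the existence of a common point of certain gain intervals. All but the third involve the eigenvalues of the graph, and they can exclude whole intervals of sampling periods. Conditions of the same kind remain when the gain of each follower is multiplied by a real scalar [1, Corollary 3].

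Similar restrictions appear throughout the literature. For single-input agents with a common gain, the product of the unstable eigenvalues is bounded in terms of the Laplacian spectrum [4], and a common dynamic filter relaxes this bound [5]. For jointly observable leaders, [6] gives a sufficient upper bound on the sampling intervals. The recent discrete-time design in [7] keeps the edge weights and uses one coupling gain per Jordan miniblock. Its exact solvability conditions again tie the eigenvalues of the plant to those of Laplacian submatrices. In [8], existing designs are described as trading observability, communication and connectivity against one another, and a sufficient matrix inequality is given for an observer with a gain on every edge.

Two ways of avoiding spectral conditions with a time-invariant observer and one exchange per period are known. Park and Martins [9] and Wang and Morse [10] add compensator states, whose number grows with the network. Mitra and Sundaram [11] choose the edge weights separately for each part of the state, so that information flows along trees. Applied to the discretized leader, these methods already yield *some* observer at the sampling periods found below. They do not show whether this is possible with constant gains acting on the given neighbor sum.

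This paper answers that question. The contributions are the following.

1. For $n\ge2$, any fixed digraph and arbitrary local outputs, all non-pathological sampling periods of the observer with constant local gain matrices are determined. The two conditions obtained are necessary for every observer that uses sampled data and a zero-order hold.
2. In the setting of [1] with $n\ge2$, three of the four conditions are removed, and the time-triggered error can be made to vanish after $nN$ periods, where $N$ is the number of followers.
3. The restriction $n\ge2$ is shown to be necessary.
4. The same gains give convergence under event-triggered communication.

The proof starts from Friedland's theorem [12]: a matrix with non-zero principal minors can be given any spectrum by a *complex* diagonal multiplier. That theorem handles oscillatory modes but not distinct real ones. We prove a real version for $2\times2$ blocks and matrices with positive principal minors. For odd orders and partial measurements, we combine it with the idea of perturbing a degenerate feedback law, which comes from pole placement for generic plants [13], [14].

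Section II formulates the problem and states the technical lemmas. Section III contains the main results, Section IV gives examples, and Section V concludes.

**Notation:** $\mathrm j$ is the imaginary unit, $\otimes$ is the Kronecker product, and $\mathbf 1$ is the vector of ones. Vector inequalities hold entrywise. The operators $\operatorname{col}$, $\operatorname{diag}$ and $\operatorname{adj}$ denote stacking, block diagonal arrangement and the adjugate. The $l$-th entry of $x_i$ is $x_i^{(l)}$. The space of real polynomials of degree at most $d$ is $\mathcal P_d$. A principal minor is *proper* if it is not the full determinant.

## II. Objective Formulation

### A. Graph theory

The network is a digraph on $\{0,1,\dots,N\}$, where vertex $0$ is the leader. Let $w_{ij}>0$ if there is an edge from $j$ to $i\ne j$, and $w_{ij}=0$ otherwise. The leader-following matrix $H\in\mathbb R^{N\times N}$ has entries $H_{ii}=\sum_{j=0}^Nw_{ij}$ and $H_{ij}=-w_{ij}$ for $i\neq j$.

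A *component* is a strongly connected component of the subgraph of followers. It is a *source* if no edge enters it from outside, either from another follower or from vertex $0$. There is no source exactly when vertex $0$ is the root of a spanning tree.

After renumbering, $H$ is block triangular with one diagonal block per component. The block of a source is an irreducible *Laplacian*, that is, it has non-positive off-diagonal entries and zero row sums. Every other block is a nonsingular M-matrix. We use the following standard facts [15, Chapter 6].

- **(M1)** Let $H$ be a nonsingular M-matrix. Its principal submatrices are nonsingular M-matrices with positive determinants. Also $H^{-1}\ge0$, and $(H^{-1})_{ij}>0$ if $i=j$ or there is a path from $j$ to $i$. If $H$ is irreducible, it has an algebraically simple positive eigenvalue with a positive eigenvector.
- **(M2)** Let $L$ be an irreducible Laplacian. Its kernel is spanned by $\mathbf 1$, and $\xi^TL=0$ for some $\xi>0$. Its proper principal submatrices are nonsingular M-matrices.

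We write $L_{(p)}$ for $L$ with row and column $p$ deleted.

### B. Mixed time- and event-triggered observers

Let $t_k=kh$, where $h>0$ is the sampling period. Follower $i$ samples an output $y_i=C_iv$, where $C_i=0$ is allowed. On $[t_k,t_{k+1})$ it runs

$$\dot\eta_i(t)=S\eta_i(t)+K_i\sum_{j=0}^Nw_{ij}\big(\hat\eta_j(t_k)-\hat\eta_i(t_k)\big)+J_i\big(y_i(t_k)-C_i\eta_i(t_k)\big),\tag{2}$$

where $K_i$ and $J_i$ are constant real matrices and $\hat\eta_0(t_k)=v(t_k)$.

The auxiliary signals are generated as in [1]. Follower $i$ broadcasts at $t_0$, and at each later $t_k$ for which

$$\|\eta_i(t_k)-e^{Sh}\hat\eta_i(t_{k-1})\|>f_i(t_k),$$

where $f_i\ge0$ is the triggering function. After a broadcast, $\hat\eta_i(t_k)=\eta_i(t_k)$. Otherwise $\hat\eta_i(t_k)=e^{Sh}\hat\eta_i(t_{k-1})$. Hence $\bar\eta_i\triangleq\eta_i-\hat\eta_i$ satisfies

$$\|\bar\eta_i(t_k)\|\le f_i(t_k).\tag{3}$$

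The choice $f_i\equiv0$ gives the time-triggered observer. The observer of [1] is the case of unit weights, $C_i=0$ and $K_i=\mu I_n$.

The objective is to find all $h$ for which some gains make $\eta_i(t)-v(t)\to0$ for all $i$ and all initial conditions. Such an $h$ is called *non-pathological*.

### C. Technical lemmas

The four lemmas of this subsection are proved in Appendix A. Fix block sizes $\sigma_1,\dots,\sigma_N$, all equal to $2$ except that at most one may equal $1$, and let $\sigma=\sum_i\sigma_i$. Define

$$\nu(\alpha,\beta)=\begin{bmatrix}\alpha+\beta&0\\0&\alpha-\beta\end{bmatrix}\ \ (\beta\ge0),\qquad \nu(\alpha,\beta)=\begin{bmatrix}\alpha&\beta\\-\beta&\alpha\end{bmatrix}\ \ (\beta\le0),$$

and $\nu(\alpha)=\alpha$ for a block of size one. For $\theta=\operatorname{col}(\theta_i)\in\mathbb R^\sigma$, put $\nu(\theta)=\operatorname{diag}(\nu(\theta_i))$. This map is continuous, and $\nu(\varepsilon\theta)=\varepsilon\nu(\theta)$ for $\varepsilon>0$.

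**Lemma 1.** *Let all proper principal minors of $B\in\mathbb R^{\sigma\times\sigma}$ be positive. Let $\Phi_B(\theta)\in\mathbb R^\sigma$ list the coefficients of $z,\dots,z^\sigma$ in $\det(B+z\nu(\theta))$. Then $\Phi_B$ vanishes only at $\theta=0$, and its Brouwer degree on the unit ball with respect to $0$ is non-zero.*

**Lemma 2.** *Let $\mathcal A$ and $\mathcal H$ be real matrices of the same even order, and let all principal minors of $\mathcal H$ be positive. Then every real monic polynomial of that degree is the characteristic polynomial of $\mathcal A-M\mathcal H$ for some real block diagonal $M$ with $2\times2$ blocks.*

The next two lemmas concern matrices of the form

$$F(M,R)=I_N\otimes A-\operatorname{diag}(M_i)(H\otimes I_n)-\operatorname{diag}(R_iC_i),\tag{4}$$

where $A\in\mathbb R^{n\times n}$. For $x=\operatorname{col}(x_1,\dots,x_N)$, define

$$u_i=(zI_n-A)x_i,\qquad e_i=\sum_jH_{ij}x_j,\qquad o_i=\operatorname{col}(e_i,C_ix_i).$$

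A *local law* assigns to each follower $n$ linear forms in $x$, namely the entries of $P_iu_i+Q_io_i$ for some real matrices $P_i$ and $Q_i$. The determinant of all $nN$ forms is a polynomial $g\in\mathcal P_{nN}$, whose coefficient of $z^{nN}$ is $\prod_i\det P_i$. Therefore, if $\deg g=nN$, then $g$ is a constant multiple of the characteristic polynomial of (4) with $[M_i\ \ R_i]=P_i^{-1}Q_i$.

We shall use families of local laws that depend smoothly on a real parameter vector $\kappa$ and have the following structure. Follower $i$ has $\sigma_i$ *algebraic* forms, which do not contain $u_i$. The coefficients of $u_i$ in its other $n-\sigma_i$ forms make up a matrix $\Pi_i$ of full row rank. For such a family, $g(\cdot\,;\kappa)\in\mathcal P_{nN-\sigma}$.

Restricting the algebraic forms to $\bigoplus_i\ker\Pi_i$ gives a $\sigma\times\sigma$ matrix $B$, called the *limit matrix*. We call $B$ *admissible* if all proper principal minors of $U_1BU_2$ are positive for some invertible block diagonal $U_1,U_2$ with block sizes $\sigma_i$. This property does not depend on the bases of the spaces $\ker\Pi_i$, and it is preserved under small perturbations.

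**Lemma 3.** *Suppose that at $\kappa_0$ the limit matrix is admissible and the differential of $\kappa\mapsto g(\cdot\,;\kappa)$ is onto $\mathcal P_{nN-\sigma}$. Then every polynomial in $\mathcal P_{nN}$ sufficiently close to $g(\cdot\,;\kappa_0)$ is the determinant of a local law.*

If in addition $g(\cdot\,;\kappa_0)\equiv0$, Lemma 3 applies to $\delta z^{nN}$ for small $\delta\ne0$. In that case (4) can be made nilpotent.

**Lemma 4.** *Order the rows and columns of $B$ by listing the first index of every block and then the second indices. If $B$ becomes $\operatorname{diag}(B_1,B_2)$, where $B_1$ is an irreducible Laplacian and $B_2$ is a nonsingular M-matrix, then $B$ is admissible.*

## III. Non-pathological Sampling and the Convergence Analysis

### A. Error dynamics

Let $\tilde\eta_i=\eta_i-v$, and let $\tilde\eta$ and $\bar\eta$ be the stacked errors. Put $A=e^{Sh}$ and $\Gamma=\int_0^he^{S\tau}d\tau$. Integrating (2) over one period gives

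$$\tilde\eta(t_{k+1})=F\tilde\eta(t_k)+G\bar\eta(t_k),\tag{5}$$

where $F$ is the matrix (4) with $M_i=\Gamma K_i$ and $R_i=\Gamma J_i$, and $G=\operatorname{diag}(M_i)(H\otimes I_n)$.

Like $H$, the matrix $F$ is block triangular with one diagonal block per component. The next two lemmas treat the two kinds of block. They hold for every $A\in\mathbb R^{n\times n}$.

**Lemma 5.** *If $n\ge2$ and $H$ is a nonsingular M-matrix, then $I_N\otimes A-\operatorname{diag}(M_i)(H\otimes I_n)$ is nilpotent for some real $M_1,\dots,M_N$.*

*Proof:* By (M1), all principal minors of $H\otimes I_n$ are positive. For even $n$, the claim therefore follows from Lemma 2.

For odd $n\ge3$, the matrix $A$ has a real invariant subspace of dimension three. In an adapted basis, $A$ is block triangular with diagonal blocks of orders $3$ and $n-3$. Block diagonal gains treat these blocks separately, so only $n=3$ remains.

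By block triangularity, we may also take $H$ irreducible. If $N=1$, choose $M_1=A/H$. The case $N\ge2$ is proved in Appendix B. $\square$

**Lemma 6.** *If $n\ge2$, $H=L$ is an irreducible Laplacian, and $(\operatorname{col}(C_i),A)$ is observable, then (4) is nilpotent for some real $M_i$ and $R_i$.*

*Proof:* We use induction on $n$. In Cases 2–4 we assume that Case 1 does not apply, so that $N\ge2$.

**Case 1. Some pair $(C_p,A)$ is observable.** Take $M_p=0$, choose $R_p$ so that $A-R_pC_p$ is nilpotent, and put $R_i=0$ for $i\ne p$. Then (4) is block triangular. If $N\ge2$, Lemma 5 applies to its remaining block, whose graph matrix is $L_{(p)}$.

**Case 2. $n=2$.** No pair $(C_i,A)$ is observable, so every $\ker C_i$ is $A$-invariant. Joint observability then gives $\bigcap_i\ker C_i=\{0\}$. Put $\mathcal H=L\otimes I_2+\operatorname{diag}(C_i^TC_i)$.

The symmetric part of $\operatorname{diag}(\xi)L$ is the Laplacian of a connected undirected graph. Hence $(\operatorname{diag}(\xi)\otimes I_2)\mathcal H$ has a positive definite symmetric part, and all principal minors of $\mathcal H$ are positive. Apply Lemma 2 and set $R_i=M_iC_i^T$.

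**Case 3. $n\ge3$ and $A$ has no real eigenvalue.** We use one step of the decomposition in [11]. Choose $p$ with $C_p\neq0$, and choose coordinates in which

$$A=\begin{bmatrix}A_o&0\\ *&A_u\end{bmatrix},\qquad C_i=[C_{io}\ \ C_{iu}],\qquad C_{pu}=0,$$

with $(C_{po},A_o)$ observable. Both diagonal blocks have positive even order, and $(\operatorname{col}(C_{iu}),A_u)$ is observable.

Case 1 gives gains $M_{io},R_{io}$ for $A_o$, with $R_{io}=0$ for $i\ne p$. The induction hypothesis gives gains $M_{iu},R_{iu}$ for $A_u$. With $M_i=\operatorname{diag}(M_{io},M_{iu})$ and $R_i=\operatorname{col}(R_{io},R_{iu})$, the matrix (4) is block triangular with nilpotent diagonal blocks.

**Case 4. $n\ge3$ and $A$ has a real eigenvalue.** This case is proved in Appendix C. $\square$

### B. Non-pathological sampling periods and convergence of the time-triggered error dynamics

For a source $\mathcal S$, let $C_{\mathcal S}=\operatorname{col}(C_i)_{i\in\mathcal S}$.

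**Theorem 1.** *Let $n\ge2$. There exist real $K_i$ and $J_i$ such that $F$ is Schur if and only if $h$ satisfies both of the following conditions.*

- *(I) Non-zero spectral mapping: no eigenvalue $\lambda$ of $S$ satisfies $\lambda h\in2\pi\mathrm j\,\mathbb Z\setminus\{0\}$.*
- *(II) Sampled detectability: $(C_{\mathcal S},e^{Sh})$ is detectable for every source $\mathcal S$.*

*Moreover, $F$ can be made nilpotent if and only if (I) holds and all the pairs in (II) are observable.*

*Proof:* The eigenvalues of $\Gamma$ are $\int_0^he^{\lambda\tau}d\tau$, so (I) says that $\Gamma$ is invertible.

*Necessity.* Suppose that (I) fails at $\lambda$, and let $\ell$ be a left eigenvector of $S$ for $\lambda$, written as a row. Then $\ell\Gamma=0$ and $\ell A=\ell$. Hence $(\mathbf 1^T\otimes\ell)F=\mathbf 1^T\otimes\ell$ for all gains, and $F$ is not Schur.

Next, suppose that $Ax_0=zx_0$ and $C_{\mathcal S}x_0=0$ for a source $\mathcal S$ and some $x_0\ne0$. Then $\mathbf 1\otimes x_0$ is an eigenvector, with eigenvalue $z$, of the diagonal block of $F$ that belongs to $\mathcal S$. If $F$ is Schur, then $|z|<1$, which gives (II). If $F$ is nilpotent, no such $x_0$ exists, because $A$ is invertible.

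*Sufficiency.* By (I), the matrices $M_i=\Gamma K_i$ and $R_i=\Gamma J_i$ can be chosen freely. Lemma 5, with $R_i=0$, makes the block of every non-source component nilpotent. Lemma 6 does the same for a source whose pair is observable.

It remains to treat a source, with Laplacian $L$, whose pair is only detectable. Let $\mathcal U$ be its unobservable subspace, on which $A$ is Schur.

If $\mathcal U$ has codimension at least two, apply Lemma 6 to the observable part and use zero gains on the unobservable part. The resulting block is block triangular and Schur.

If the codimension is at most one, then $(C_p,A)$ is detectable for some $p\in\mathcal S$. Take $M_p=0$ and make $A-R_pC_p$ Schur. For the other followers in $\mathcal S$, take $R_i=0$ and apply Lemma 5 to $L_{(p)}$. $\square$

**Remark 1.** Conditions (I) and (II) remain necessary if the correction in (2) is replaced by any held signal computed from the output samples and the received messages. If (I) fails, then $\ell\tilde\eta_i(t_k)$ is constant in $k$. If (II) fails, two leader trajectories whose difference does not decay give some source identical data.

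### C. Relationships with the common-gain and centralized cases

**Corollary 1.** *Let $n\ge2$, let all $C_i=0$, and let vertex $0$ be the root of a spanning tree. Then $F$ can be made Schur if and only if (I) holds, and in that case it can be made nilpotent.*

*Proof:* There is no source, so the conditions on sources in Theorem 1 are empty. $\square$

Condition (I) is condition (III) of [1, Theorem 1]. Thus, for $n\ge2$, the other three conditions of that theorem come from the use of a common scalar gain and not from the sampled network itself.

**Corollary 2.** *Let $n\ge2$, and let $(C_{\mathcal S},S)$ be detectable for every source. Suppose that $(\lambda-\lambda')h\notin2\pi\mathrm j\,\mathbb Z\setminus\{0\}$ for all eigenvalues $\lambda,\lambda'$ of $S$ with non-negative real parts. Then $F$ can be made Schur. In particular, the pathological periods lie in a discrete set that depends only on $S$.*

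*Proof:* Taking $\lambda'$ to be the conjugate of $\lambda$ gives (I). Each eigenvalue $z$ of $A$ with $|z|\ge1$ equals $e^{\lambda h}$ for exactly one eigenvalue $\lambda$ of $S$. Since the exponential has non-zero derivative, $\ker(A-zI)=\ker(S-\lambda I)$. The Hautus test now gives (II). $\square$

**Remark 2.** Theorem 1 is false for $n=1$. Let $S>0$, $a=e^{Sh}$, $C_i=0$ and

$$H=\begin{bmatrix}2&-1\\-1&1\end{bmatrix}.\tag{6}$$

Then (I) and (II) hold for every $h$. If $F$ is Schur, both eigenvalues of $\operatorname{diag}(M_1,M_2)H$ are within distance $1$ of $a>1$. Its determinant $M_1M_2$ and its trace $2M_1+M_2$ are therefore positive. Since $(2M_1+M_2)^2\ge8M_1M_2$, the eigenvalues are real and their ratio is at least $3+2\sqrt2$. Hence $(a+1)/(a-1)>3+2\sqrt2$, which means $e^{Sh}<\sqrt2$.

### D. The convergence of the time- and event-triggered error dynamics

**Theorem 2.** *Let $n\ge2$, let $h$ satisfy (I) and (II), and choose the gains so that $F$ is Schur. If $f_i(t_k)\to0$ for all $i$, then $\tilde\eta(t)\to0$. If $F$ is nilpotent, there is a constant $c$, independent of the initial conditions and of the $f_i$, such that*

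$$\|\tilde\eta(t)\|\le c\max_{1\le i\le N}\ \max_{k-nN\le l\le k}f_i(t_l),\qquad t\in[t_k,t_{k+1}),\quad k\ge nN.$$

*In that case the time-triggered observer is exact for $t\ge nNh$.*

*Proof:* By (5),

$$\tilde\eta(t_k)=F^k\tilde\eta(t_0)+\sum_{l=0}^{k-1}F^{k-1-l}G\bar\eta(t_l).$$

If $F$ is Schur, the norms of its powers are summable, so (3) gives $\tilde\eta(t_k)\to0$. If $F$ is nilpotent and $k\ge nN$, only the terms with $l\ge k-nN$ remain.

Integrating (2) on $[t_k,t]$ gives $\|\tilde\eta(t)\|\le c_0(\|\tilde\eta(t_k)\|+\|\bar\eta(t_k)\|)$ with a fixed constant $c_0$. Both claims follow. $\square$

## IV. Numerical Examples

In all three examples, $C_i=0$.

### A. Example 1: Sinusoidal signal

Example 1 of [1] has

$$S=\begin{bmatrix}0&100\\-100&0\end{bmatrix},\qquad H=\begin{bmatrix}2&-1&0\\0&1&-1\\-1&-1&2\end{bmatrix}.$$

A common scalar gain fails on infinitely many intervals of $h$, one of which contains $h=0.0265$. By Corollary 1, only the multiples of $\pi/50$ are pathological for (2).

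Here Friedland's complex multipliers suffice. With

$$d_1=1,\qquad d_2=\tfrac12(1+\sqrt7\,\mathrm j),\qquad d_3=\tfrac14(1-\sqrt7\,\mathrm j),$$

the characteristic polynomial of $\operatorname{diag}(d_i)H$ is $(z-1)^3$. Since $(S/100)^2=-I_2$, the gains

$$K_i=\Gamma^{-1}e^{Sh}\big(\operatorname{Re}(d_i)I_2+\operatorname{Im}(d_i)S/100\big)$$

give $F^3=0$ at every non-pathological period.

### B. Example 2: Two real unstable modes

Take $H$ as in (6), $h=1$ and $S=\operatorname{diag}(\ln2,\ln5)$. By Remark 2, no diagonal gains work. Choose instead

$$\Gamma K_1=\frac13\begin{bmatrix}-16&25\\-16&25\end{bmatrix},\qquad \Gamma K_2=\frac13\begin{bmatrix}-1&25\\-1&25\end{bmatrix}.$$

With $\chi=(z-2)(z-5)$, $k_1=3z+10$ and $k_2=8z-15$, one finds

$$\det(zI-F)=\chi^2+\chi(2k_1+k_2)+k_1k_2=z^4.$$

The time-triggered error therefore vanishes after four periods.

### C. Example 3: Unbounded signal of odd order

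Example 2 of [1] has $n=N=3$ and $S=H$, with eigenvalues approximately $0.198$, $1.555$ and $3.247$. The gain intervals of [1] have a common point only for $h$ below about $0.0376$. By Corollary 1, local gain matrices that make $F$ nilpotent exist for every $h>0$.

## V. Conclusions

For leaders of order at least two, constant local gain matrices achieve every sampling period at which any zero-order-hold distributed observer can converge on a fixed digraph. The feasible periods depend on the graph only through its source components, and the restriction on the order cannot be dropped.

The gains are chosen with knowledge of $S$, $h$, $H$ and all $C_i$. The proof establishes their existence but does not bound their size or the transient. Efficient computation and such bounds are left open.

## Appendix A

**Proof of Lemma 1.** Let $\theta\ne0$. Each block of $\nu(\theta)$ is invertible or diagonal. Hence there is a non-empty index set $I$ such that $\nu(\theta)$ vanishes outside $I\times I$ and its principal submatrix $\nu_I$ is invertible. The coefficient of $z^{|I|}$ in $\det(B+z\nu(\theta))$ is $\det\nu_I\cdot\det B_{I^c}$, where an empty determinant equals $1$. This is non-zero, so $\Phi_B(\theta)\ne0$.

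For $0\le t\le1$, the proper principal minors of $(1-t)B+tI$ are positive, as one sees by expanding them in principal minors of $B$. By homotopy invariance, $\Phi_B$ and $\Phi_I$ have the same degree.

Now

$$\det(I+z\nu(\alpha,\beta))=1+2\alpha z+(\alpha^2-\beta|\beta|)z^2,$$

and $(\alpha,\beta)\mapsto(2\alpha,\alpha^2-\beta|\beta|)$ is a homeomorphism of $\mathbb R^2$ fixing $0$. Up to a homeomorphism, $\Phi_I$ is therefore the map that multiplies $q=\lfloor\sigma/2\rfloor$ quadratics and at most one linear polynomial, all with constant term $1$.

Consider a product close to $1$ that has degree $\sigma$ and $q$ distinct pairs of non-real roots. It has exactly $q!$ preimages, all close to the origin. They are regular points, because the factors are pairwise coprime. They differ by permutations of copies of $\mathbb R^2$, which preserve both the orientation and the map. All their Jacobians thus have the same sign, and the degree is $\pm q!$. $\square$

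Degrees of real maps were used to force real solutions in [16], and real factorizations are counted in [17].

**Proof of Lemma 2.** Let $\sigma$ be the order and $\chi$ the target polynomial. The principal minors of $\mathcal H^{-1}$ are positive, and

$$\det(zI+\nu(\theta)\mathcal H)=z^\sigma\det\mathcal H\cdot\det(\mathcal H^{-1}+z^{-1}\nu(\theta)).$$

As $\varepsilon\to0^+$, the coefficients of $z^{\sigma-1},\dots,z^0$ in

$$\det(zI-\varepsilon\mathcal A+\nu(\theta)\mathcal H)-\varepsilon^\sigma\chi(z/\varepsilon)$$

therefore converge to $\det\mathcal H\cdot\Phi_{\mathcal H^{-1}}(\theta)$, uniformly on the unit ball. By Lemma 1, they have a common zero $\theta$ for small $\varepsilon$. Take $M=\nu(\theta)/\varepsilon$. $\square$

**Proof of Lemma 3.** Put $d=nN-\sigma$ and $g_0=g(\cdot\,;\kappa_0)$. At $\kappa_0$, let $Q$ be the matrix of the algebraic forms and let $\Pi=\operatorname{diag}(\Pi_i)$.

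Recombining the algebraic forms of each follower only multiplies $g$ by a non-zero constant. We may therefore choose $\Xi=\operatorname{diag}(\Xi_i)$, with the columns of $\Xi_i$ a basis of $\ker\Pi_i$, so that $B=Q\Xi$ has positive proper principal minors. Choose $W=\operatorname{diag}(W_i)$ with $W\Xi=I$.

For a block diagonal $Y=\operatorname{diag}(Y_i)$, add $Y_iW_iu_i$ to the algebraic forms of follower $i$. The result is a local law, whose determinant we denote by $g(z;\kappa,Y)$.

By the implicit function theorem, there is a continuous map $\kappa(Y,\tau)$, defined for $Y$ near $0$ and $\tau\in\mathcal P_d$ near $g_0$, such that $\kappa(0,g_0)=\kappa_0$ and

$$g\big(z;\kappa(\nu(\theta),\tau),\nu(\theta)\big)=\tau(z)+\sum_{l=1}^\sigma\Psi_l(\theta,\tau)z^{d+l}\tag{A.1}$$

for a continuous map $\Psi$.

In (A.1), set $\tau=g_0$, replace $\theta$ by $\varepsilon\theta$ and $z$ by $z/\varepsilon$, and multiply each of the $d$ non-algebraic forms by $\varepsilon$. As $\varepsilon\to0^+$, the matrix of the forms converges to $\operatorname{col}(Q+z\nu(\theta)W,\ z\Pi)$, up to a fixed row permutation and uniformly for $\|\theta\|\le1$. The determinant of this limit is

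$$c\,z^d\det(B+z\nu(\theta)),\qquad c\ne0.$$

Comparing coefficients shows that $\big(\varepsilon^{-l}\Psi_l(\varepsilon\theta,g_0)\big)_{l=1}^\sigma\to c\,\Phi_B(\theta)$ uniformly.

By Lemma 1, for a fixed small $\varepsilon$ the map $\Psi(\cdot,g_0)$ has no zero on the sphere of radius $\varepsilon$ and has non-zero degree on the ball. Hence $\Psi(\theta,\tau)=\psi$ has a solution $\theta$ for all $(\tau,\psi)$ near $(g_0,0)$. By (A.1), this is the claim. $\square$

**Proof of Lemma 4.** Choose $\xi>0$ with $\xi^TB_1=0$. Then $\operatorname{diag}(\xi)B_1$ has zero row and column sums. Its symmetric part is therefore positive semidefinite, with kernel spanned by $\mathbf 1$.

The matrix $\operatorname{diag}(B_2^{-T}\mathbf 1)\,B_2\operatorname{diag}(B_2^{-1}\mathbf 1)$ has non-positive off-diagonal entries and positive row and column sums. Its symmetric part is therefore positive definite.

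After these scalings, the symmetric part of $B$ is positive semidefinite. Its kernel is spanned by the vector whose blocks are $(1,0)^T$, or $1$ for a block of size one. Apply an orthogonal change of basis that rotates each block of size two by $\pi/4$. The kernel vector then has no zero entry. Every proper principal submatrix thus has a positive definite symmetric part, and hence a positive determinant. $\square$

## Appendix B

We prove Lemma 5 for $n=3$, $N\ge2$ and irreducible $H$. Let $H_1$ be the first row of $H$, and let $\omega>0$ be the first column of $H^{-1}$.

**(1) An observable diagonal scaling.** Number the followers so that each $j>1$ has an edge to an earlier follower. Let $D=\operatorname{diag}(m_1,\dots,m_N)$ with $m_1=1$, and let the superscript $[j]$ denote restriction to the first $j$ indices. We choose $m_2,m_3,\dots>0$ successively small, in the manner of Fisher and Fuller [18], so that $D^{[j]}H^{[j]}$ is observable from the first coordinate.

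This holds for $j=1$. Suppose that it holds for $j-1$, and first take $m_j=0$. The eigenvectors of $D^{[j]}H^{[j]}$ are then the previous ones extended by zero, together with the multiples of

$$\operatorname{col}\big(-(H^{[j-1]})^{-1}b,\ 1\big),\qquad b=\operatorname{col}(H_{1j},\dots,H_{j-1,j}).$$

Here $b\le0$ and $b\ne0$, and the first row of $(H^{[j-1]})^{-1}$ is positive by (M1). Thus no eigenvector has a zero first entry. Observability persists for all small $m_j>0$.

The matrix $D^{[j]}H^{[j]}$ is invertible and has first row $H_1^{[j]}$. Consequently,

$$\big(H_1^{[j]},\,D^{[j]}H^{[j]}\big)\ \text{is observable},\qquad j=1,\dots,N,\tag{B.1}$$

and $m_N$ may be any sufficiently small positive number.

**(2) A family of local laws.** Suppose that the entries of $A$ satisfy $a_{13}=a_{31}=0$. With parameters $\kappa=(s,r,D)$, where $s\in\mathbb R$ and $r\in\mathbb R^N$, give follower $i$ the three forms

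$$\begin{cases}e_1^{(3)}-s\,e_1^{(1)},&i=1,\\ e_i^{(1)},&i\ne1,\end{cases}\qquad\quad e_i^{(2)},\qquad\quad u_i^{(3)}-\frac{r_i}{\omega_i}u_i^{(1)}+m_ie_i^{(3)}.$$

The $2N-1$ forms without parameters are independent. They vanish exactly when $x_i^{(2)}=0$ and $x_i^{(1)}=\zeta\omega_i$ for all $i$ and some scalar $\zeta$. On this subspace, in the coordinates $(\zeta,x_1^{(3)},\dots,x_N^{(3)})$, the other forms have the matrix

$$\begin{bmatrix}-s&H_1\\-(z-a_{11})r&Z\end{bmatrix},\qquad Z=(z-a_{33})I_N+DH.$$

Up to a fixed non-zero factor, the determinant of the law is therefore

$$g=(z-a_{11})H_1\operatorname{adj}(Z)\,r-s\det Z.\tag{B.2}$$

If $(H_1,DH)$ is observable, the first term ranges over $(z-a_{11})\mathcal P_{N-1}$ as $r$ varies.

The kernel of $\Pi_i$ is spanned by $(\omega_i,0,r_i)^T$ and $(0,1,0)^T$. In the ordering of Lemma 4, the limit matrix is $\operatorname{diag}(B_1,H)$, where

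$$(B_1)_{1j}=H_{1j}(r_j-s\omega_j),\qquad (B_1)_{ij}=H_{ij}\omega_j\quad(i\ne1).$$

The matrix $B_1$ is an irreducible Laplacian, and so the limit matrix is admissible, provided that

$$s=H_1r\qquad\text{and}\qquad r-s\omega>0.\tag{B.3}$$

**(3) $A$ is not a multiple of $I_3$.** Take a basis of the form $b,\ Ab-\alpha b,\ b'$. In this basis $a_{11}=\alpha$ and $a_{31}=0$, while $a_{33}$ does not depend on $\alpha$. Choose $\alpha\ne a_{33}$. Adding a multiple of $b$ to $b'$ then makes $a_{13}=0$ without changing $a_{11}$, $a_{31}$ or $a_{33}$.

Take $D$ from part (1). By (M1), $DHr=\rho r$ for some $r>0$ and a simple eigenvalue $\rho>0$. Thus $y=Hr>0$. Put $s=y_1$. Then (B.3) holds, because

$$r-s\omega=H^{-1}\operatorname{col}(0,y_2,\dots,y_N)>0.$$

Now replace $D$ by $(a_{33}-a_{11})D/\rho$, which preserves (B.1). Then $Zr=(z-a_{11})r$, and (B.2) gives $g\equiv0$.

At this point, variations of $r$ give all of $(z-a_{11})\mathcal P_{N-1}$. Replacing $D$ by $tD$ gives

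$$g(a_{11})=-s\det\big(tDH-(a_{33}-a_{11})I_N\big),$$

which has a simple zero at $t=1$. The differential is therefore onto $\mathcal P_N$, and Lemma 3 yields gains for which the matrix is nilpotent.

**(4) $A=aI_3$.** We first apply part (2) with $A$ replaced by $0$. For small $m_N>0$, we have (B.1) and $\det(DH)\ne0$, so the linear map $(s,r)\mapsto g$ is a bijection onto $\mathcal P_N$. Choose a unit vector $(s,r)$ whose image is a non-zero constant. The coefficient of $z^N$ gives $s=H_1r$, and the constant equals $-s\det(DH)$.

Let $m_N\to0$, and let $(s^\circ,r^\circ,D^\circ)$ be a limit point. Since $\det D^\circ=0$, its polynomial (B.2) vanishes identically. Together with $s^\circ=H_1r^\circ$, this gives

$$H_1(zI_N+D^\circ H)^{-1}D^\circ Hr^\circ\equiv0.$$

The last entry of $D^\circ Hr^\circ$ is zero. The vectors with last entry zero form an invariant subspace of $D^\circ H$, on which the pair $(H_1,D^\circ H)$ is observable by (B.1) with $j=N-1$. Hence $D^\circ Hr^\circ=0$.

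It follows that $s^\circ=0$ and that $r^\circ$ is a non-zero multiple of the last column of $H^{-1}$, which is positive. So for some small $m_N>0$, all entries of $r-s\omega$ have the same strict sign. After changing the sign of $(s,r)$ if necessary, (B.3) holds.

By Lemma 3, a non-zero multiple of $(1+\delta z)^{3N}$ is the determinant of a local law for some small $\delta\ne0$. Thus there are real $M_i$ such that $1/\delta$ is the only eigenvalue of $\operatorname{diag}(M_i)(H\otimes I_3)$. The gains $a\delta M_i$ then solve the problem for $A=aI_3$. $\square$

## Appendix C

We prove Case 4 of Lemma 6. Thus $n\ge3$, $N\ge2$, and $A$ has a real eigenvalue $a$. The construction lets the followers impose a weighted average of their local constraints, much as strong coupling averages the vector fields of the agents in [19].

Take a left eigenvector for $a$ as the first coordinate, so that $(Ax_i)^{(1)}=ax_i^{(1)}$. The hyperplane $\mathcal V\subset\mathbb R^n$ on which this coordinate vanishes is $A$-invariant. By joint observability, some $C_p$ does not vanish on $\mathcal V$. The second basis vector $b\in\mathcal V$ will be fixed in part (1).

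Let $\mathcal X$ consist of all $x$ for which $x_i^{(1)}$ and $x_i^{(2)}$ do not depend on $i$, and write $\zeta(x)=x_i^{(1)}$. Define the index set

$$\mathcal I=\{(i,l):1\le i\le N,\ 3\le l\le n\}\cup\{(p,2)\}.$$

Then $\zeta$ and the $x_i^{(l)}$ with $(i,l)\in\mathcal I$ are coordinates on $\mathcal X$. For row vectors $\gamma_{il}$, define a linear map $T:\mathcal X\to\mathcal X$ by

$$\zeta(Tx)=a\zeta(x),\qquad (Tx)_i^{(l)}=(Ax_i)^{(l)}+\gamma_{il}\,o_i(x),\quad(i,l)\in\mathcal I.$$

Let $T'$ be the restriction of $T$ to $\mathcal X'=\mathcal X\cap\ker\zeta$, which has dimension $d=(n-2)N+1$. A vector of the form $\mathbf 1\otimes x_0$ is called a *consensus vector*. Eigenvectors may be complex.

**(1) For generic $\gamma$, no eigenvector of $T'$ is a consensus vector.** This property says that $T'$ is observable from $\operatorname{col}(e_i)$. It is a Zariski open condition, so one example suffices.

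Let the $\gamma_{il}$ act only on $C_ix_i$. They then form a map $\Lambda_p$ with values in $\mathcal V$, and maps $\Lambda_i$ with values in $\mathbb R^{n-2}$ for $i\ne p$. A consensus eigenvector $\mathbf 1\otimes x_0$ with eigenvalue $z$ satisfies

$$(zI-A)x_0=\Lambda_pC_px_0,\qquad \big[(zI-A)x_0\big]''=\Lambda_iC_ix_0\quad(i\ne p),\tag{C.1}$$

where $[\cdot]''$ denotes the last $n-2$ coordinates.

Choose $\Lambda_p$ so that the assignable eigenvalues of $(A+\Lambda_pC_p)|_{\mathcal V}$ are real, simple and outside the spectrum of $A$. Their eigenvectors give finitely many non-zero directions $(zI-A)x_0$. Since $\dim\mathcal V\ge2$, we can choose $b$ parallel to none of them. Then $[(zI-A)x_0]''\ne0$, so these eigenvectors violate (C.1) whenever the $\Lambda_i$, $i\neq p$, are small.

Every other eigenvector of $(A+\Lambda_pC_p)|_{\mathcal V}$ is an eigenvector of $A$ in the complexification of $\mathcal V\cap\ker C_p$. This space has dimension at most $n-2$. For $i\ne p$, choose $\Lambda_i$ small and injective on $C_i(\mathcal V\cap\ker C_p)$. For such an eigenvector, (C.1) forces $C_ix_0=0$ for all $i$, contrary to joint observability.

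**(2) For generic $\gamma$, the eigenvalues of $T'$ are simple and differ from $a$.** We first show that no $z_0\in\mathbb C$ is an eigenvalue of $T'$ for all $\gamma$. This is a fixed-mode test in the spirit of [20]. We use Rado's theorem [21]: finitely many subspaces have linearly independent representatives if every $q$ of them span a space of dimension at least $q$.

For $(i,l)\in\mathcal I$, let $\mathcal W_{il}$ be the space of complex functionals on $\mathcal X'$ spanned by $((z_0I-A)x_i)^{(l)}$ and the entries of $o_i$. Take $\mathcal J\subset\mathcal I$, and let $I$ be the set of followers that occur in $\mathcal J$.

*Case i. $I$ is a proper subset of the followers.* By (M2), the functionals $e_i^{(l)}$ with $i\in I$ and $l\ge3$ are independent. They vanish on the consensus vectors in $\mathcal X'$, whereas $C_px_p$ does not. The span therefore has dimension at least $(n-2)|I|$, and at least one more if $p\in I$. This is at least $|\mathcal J|$.

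*Case ii. $I$ contains every follower.* A vector annihilated by the span has the form $\mathbf 1\otimes x_0$, with $x_0^{(1)}=0$ and $C_ix_0=0$ for all $i$. On such $x_0$, the map $z_0I-A$ is injective by the Hautus test, and its first coordinate vanishes. Suppose that $q$ of the values $l\in\{2,\dots,n\}$ do not occur in $\mathcal J$. The annihilated space then has dimension at most $q$, so the span has dimension at least $d-q\ge|\mathcal J|$.

Independent representatives therefore exist. After a small perturbation and a rescaling, each has coefficient $1$ on $((z_0I-A)x_i)^{(l)}$. Hence $\det(z_0I-T')$ is not identically zero in $\gamma$.

The polynomial $\det(zI-T')$ is affine in each entry of $\gamma$. A repeated irreducible factor would thus be independent of $\gamma$ and would give a fixed eigenvalue. So neither its discriminant in $z$ nor its value at $z=a$ vanishes identically.

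**(3) An eigenvector and an output.** Fix a real $\gamma$ with the properties in (1) and (2). Then $a$ is a simple eigenvalue of $T$, with a real eigenvector $r^\circ$ such that $\zeta(r^\circ)=1$.

Write $o=\operatorname{col}(o_i)$. If $o(x)=0$, then

$$x=\mathbf 1\otimes x_0,\qquad C_ix_0=0\ \text{ for all } i,\qquad Tx=\mathbf 1\otimes Ax_0.\tag{C.2}$$

Joint observability therefore gives $o(r^\circ)\ne0$.

Let $x$ be an eigenvector of $T'$ with eigenvalue $z$, and suppose that $o(x)=c\,o(r^\circ)$ for some $c\in\mathbb C$. By (C.2), the vector $(T-aI)(x-cr^\circ)=(z-a)x$ would be a consensus vector, contrary to (1).

Hence there is a real functional $\varphi^\circ$, a linear combination of the entries of $o$, that vanishes at $r^\circ$ but at no eigenvector of $T'$. In particular, $(\varphi^\circ|_{\mathcal X'},T')$ is observable.

**(4) The local law.** Take as parameters a vector $r\in\mathcal X$ with $\zeta(r)=1$ and row vectors $\varphi_1,\dots,\varphi_N$. Put $\varphi=\sum_i\xi_i\varphi_io_i$, where $\xi$ is as in (M2). Every linear combination of the entries of $o$ has this form.

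For a number $\varepsilon$, use the forms

$$e_i^{(1)}+\varepsilon\varphi_io_i\quad(\text{all }i),\qquad e_i^{(2)}\quad(i\ne p),\qquad u_i^{(l)}-r_i^{(l)}u_i^{(1)}-\gamma_{il}o_i\quad((i,l)\in\mathcal I).$$

Here $\sigma_p=1$, $\sigma_i=2$ for $i\ne p$, and $nN-\sigma=d$.

The $\xi$-weighted sum of the first group of forms is $\varepsilon\varphi$. Hence $g/\varepsilon$ is polynomial in $\varepsilon$ and in the parameters. To evaluate it at $\varepsilon=0$, replace the algebraic form of follower $p$ by $\varphi$. The other algebraic forms are then independent and have kernel $\mathcal X$. On $\mathcal X$, the non-algebraic forms are the coordinates of $(zI-T)x-(z-a)\zeta(x)r$ indexed by $\mathcal I$. Up to a fixed non-zero factor, it follows that

$$(g/\varepsilon)\big|_{\varepsilon=0}=\det\begin{bmatrix}zI-T&-r\\ \varphi&0\end{bmatrix}=\varphi\operatorname{adj}(zI-T)\,r.\tag{C.3}$$

Since $\operatorname{adj}(zI-T)r^\circ=\det(zI-T')r^\circ$, the polynomial (C.3) vanishes at $(r^\circ,\varphi^\circ)$. A variation $r'\in\mathcal X'$ of $r$ contributes $(z-a)\varphi^\circ\operatorname{adj}(zI-T')r'$. By observability, these polynomials fill $(z-a)\mathcal P_{d-1}$. A variation $\varphi'$ with $\varphi'(r^\circ)\ne0$ contributes a non-zero multiple of $\det(zI-T')$, which does not vanish at $a$. The differential of (C.3) is therefore onto $\mathcal P_d$.

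By the implicit function theorem, for every small $\varepsilon\ne0$ there are nearby parameters at which $g\equiv0$ and the differential of $g$ is onto $\mathcal P_d$.

It remains to check the limit matrix. The kernel of $\Pi_i$ is spanned by $r_i$ and $b$ for $i\ne p$, and by $r_p$ for $i=p$. At $\varepsilon=0$, subtract $r_p^{(2)}$ times the first algebraic form of each follower $i\ne p$ from its second. In the ordering of Lemma 4, the limit matrix becomes $\operatorname{diag}(L,L_{(p)})$. It is admissible by Lemma 4, and it stays admissible for small $\varepsilon$ and nearby parameters. Lemma 3 now yields gains for which (4) is nilpotent. $\square$

## References

[1] S. Wang, Z. Shu, and T. Chen, "Distributed time- and event-triggered observers for linear systems: Non-pathological sampling and inter-event dynamics," arXiv:2105.02200.

[2] Y. Su and J. Huang, "Cooperative output regulation of linear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 57, no. 4, 2012.

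[3] T. Chen and B. A. Francis, *Optimal Sampled-Data Control Systems*. Springer, 1995.

[4] K. You and L. Xie, "Network topology and communication data rate for consensusability of discrete-time multi-agent systems," *IEEE Trans. Autom. Control*, vol. 56, no. 10, 2011.

[5] G. Gu, L. Marinovici, and F. L. Lewis, "Consensusability of discrete-time dynamic multiagent systems," *IEEE Trans. Autom. Control*, vol. 57, no. 8, 2012.

[6] S. Wang, Y.-J. Pan, and M. Guay, "Distributed state estimation for linear time-invariant systems with aperiodic sampled measurement," *IEEE Trans. Control Netw. Syst.*, 2024, arXiv:2211.05223.

[7] G. Fattore, M. E. Valcher, R. Gao, and G.-H. Yang, "Distributed observer design for discrete-time LTI systems via Jordan canonical form," arXiv:2605.00210, 2026.

[8] R. Zhao, G. Yang, J. Fleming, and B. Chen, "Distributed state estimation for discrete-time LTI systems: The design trilemma and a novel framework," arXiv:2603.20144, 2026.

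[9] S. Park and N. C. Martins, "Design of distributed LTI observers for state omniscience," *IEEE Trans. Autom. Control*, vol. 62, no. 2, 2017.

[10] L. Wang and A. S. Morse, "A distributed observer for a time-invariant linear system," *IEEE Trans. Autom. Control*, vol. 63, no. 7, 2018.

[11] A. Mitra and S. Sundaram, "Distributed observers for LTI systems," *IEEE Trans. Autom. Control*, vol. 63, no. 11, 2018.

[12] S. Friedland, "Inverse eigenvalue problems," *Linear Algebra Appl.*, vol. 17, 1977.

[13] X. Wang, "Grassmannian, central projection, and output feedback pole assignment of linear systems," *IEEE Trans. Autom. Control*, vol. 41, no. 6, 1996.

[14] J. Leventides and N. Karcanias, "Global asymptotic linearisation of the pole placement map: A closed-form solution for the constant output feedback problem," *Automatica*, vol. 31, no. 9, 1995.

[15] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

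[16] A. Eremenko and A. Gabrielov, "Degrees of real Wronski maps," *Discrete Comput. Geom.*, vol. 28, 2002.

[17] E. Soprunova and F. Sottile, "Lower bounds for real solutions to sparse polynomial systems," *Adv. Math.*, vol. 204, 2006.

[18] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, 1958.

[19] J. G. Lee and H. Shim, "A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling," *Automatica*, vol. 117, 2020.

[20] B. D. O. Anderson and D. J. Clements, "Algebraic characterization of fixed modes in decentralized control," *Automatica*, vol. 17, no. 5, 1981.

[21] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.
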